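\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\risk}{\operatorname{risk}}

\title{The price of a Banach kernel in on-line regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study on-line regression by algorithms that know their benchmark class only
through its kernel on the objects seen so far. For a class known in advance,
passing to an equivalent norm does not change the optimal rate of regret. We
show that for kernel algorithms it does, and determine by how much. Suppose the
norm is within a factor $C$ of the norm of an unknown reproducing kernel Hilbert
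space having the widths of the Sobolev space $W^{s,2}([0,1]^m)$. The minimax
regret attainable from Vovk's Banach kernel is then that of a H\"older class of
order
\[
  s-\frac{m}{\pi}\arccos\frac1C .
\]
Our bounds match up to a constant factor when this order is below $m/2$, and up
to a logarithm otherwise. We also find, up to a logarithm, the minimax regret
for ordinary kernels whose Gram matrices are known with relative error
$\epsilon$; every fixed $\epsilon>0$ costs $m/2$ derivatives. For i.i.d.\
examples a Banach kernel costs no derivatives at all.
\end{abstract}

\section{Introduction}

We begin informally, with square-loss prediction of bounded labels and with
benchmark classes comparable to Sobolev classes on $[0,1]$. For $s>1/2$ the space
$W^{s,2}([0,1])$ is a reproducing kernel Hilbert space (RKHS), and kernel ridge
methods compete with it with a regret term of about $N^{-2s/(2s+1)}$ over $N$
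rounds \cite{zadorozhnyi}. These methods need no description of the space other
than the Gram matrix of the objects seen so far.

Vovk \cite{vovk} took this idea beyond Hilbert spaces. He introduced the
\emph{Banach kernel} of a function space, which plays the role of the Gram
matrix, and gave an algorithm that uses only this kernel on the observed objects.
Its regret term is $O(N^{-1/p})$ if the norm is uniformly convex of power type
$p\ge2$. Uniform convexity belongs to a particular norm, and an arbitrarily small
renorming can destroy it. The rate, moreover, is never better than $N^{-1/2}$,
however smooth the benchmark rules are.

Both limitations have since been removed for classes that are completely known in
advance. One can then pass to the best equivalent norm \cite{pisier,srebro}, and
the optimal regret is governed by sequential entropy \cite{rs14}. For the
H\"older class of order $h$ on $[0,1]$ it is, up to logarithms,
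\begin{equation}\label{eq:holder}
  N^{-h}\quad(h\le1/2),\qquad N^{-2h/(2h+1)}\quad(h\ge1/2)
\end{equation}
(see \cite{rs14,gg}). But these methods inspect the class on objects that have
not yet appeared, and so they do not tell us what can be done with the kernel.

This paper answers that question for equivalent norms on RKHS. Suppose the norm
is within a factor $C$ of the norm of some RKHS that is as well approximable by
finite-dimensional spaces as $W^{s,2}([0,1])$. We prove
(Theorem~\ref{thm:banach}) that the minimax regret of kernel algorithms is
\eqref{eq:holder} with
\[
  h=s-\frac1\pi\arccos\frac1C .
\]
Thus no uniform convexity is needed for a polynomial rate, or even for a rate
faster than $N^{-1/2}$. On the other hand, the constant of equivalence enters the
exponent, whatever computing power is available. A class of smooth rules can
become as hard as a class of rules rougher than Brownian paths.

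Gram matrices have two properties: they are quadratic forms, and each of them
extends the previous one. Banach kernels keep the second property and give up the
first. Giving up the second instead leads to ordinary kernel regression with Gram
matrices that are accurate only to a factor $1+\epsilon$.
Theorem~\ref{thm:gram} finds the minimax regret in this problem for all
$\epsilon\in[0,1]$. For fixed $\epsilon>0$ the answer is \eqref{eq:holder} with
$h=s-1/2$, which is worse than for any Banach kernel with $C<\infty$.

The closest earlier work known to us concerns learning through optimization
oracles. Hazan and Koren \cite{hk} proved that such oracles do not make on-line
learning efficient in general. Assos et al.\ \cite{assos} obtained positive
results for classification and for games, with bounds that can be exponential in
the Littlestone or sequential fat-shattering dimension. Gatmiry, Schneider and
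Jegelka \cite{gsj} compute a nearly optimal regularizer from oracles for the whole
problem, in time exponential in the dimension. In the literature on approximate
on-line kernel methods, such as \cite{calandriello,jezequel}, the learner builds
the approximation from exact kernel values, and our lower bounds do not apply.

\section{Main results}\label{sec:main}

Let $\HH$ be an RKHS on a set $\mathbf{X}$. We write $|\cdot|$ for its norm (and
for other Hilbert norms) and $\kk_x\in\HH$ for the element satisfying
$D(x)=\langle D,\kk_x\rangle$ for all $D\in\HH$. For $r\ge0$, call $\HH$
\emph{$r$-regular} if for each $M=0,1,\ldots$ there is a subspace
$E\subseteq\HH$ with
\[
  \dim E\le M,\qquad
  \sup_{x\in\mathbf{X}}\operatorname{dist}(\kk_x,E)\le(M+1)^{-r}.
\]
The case $M=0$ says that $\sup_x|\kk_x|\le1$, and for $r=0$ nothing more is
required.

Our protocol has parameters $r\ge0$, $C\ge1$ and $N\ge2$.

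\begin{tabbing}
\quad\=\quad\=\kill
\>Reality secretly chooses an $r$-regular RKHS $\HH$ on some set $\mathbf{X}$.\\
\>FOR $n=1,\dots,N$:\\
\>\>Reality announces $x_n\in\mathbf{X}$ and a seminorm $\|\cdot\|_n$ on $\R^n$.\\
\>\>Predictor announces $\mu_n\in\R$.\\
\>\>Reality announces $y_n\in[-1,1]$.\\
\>END FOR.
\end{tabbing}
The seminorms must satisfy
\begin{equation}\label{eq:equiv}
  \Bigl|\sum_{i=1}^n t_i\kk_{x_i}\Bigr|\le\|t\|_n\le
  C\Bigl|\sum_{i=1}^n t_i\kk_{x_i}\Bigr|,\qquad t\in\R^n .
\end{equation}
Fix a radius $A>0$. The \emph{regret term} of a play is
\[
  \frac1N\sum_{n=1}^N(y_n-\mu_n)^2
  -\inf_{D\in\HH:\,|D|\le A}\frac1N\sum_{n=1}^N(y_n-D(x_n))^2 .
\]
The minimax regret $R_N$ is its infimum over Predictor's strategies of the
supremum over Reality's moves. The constants implied by $\lesssim$ and $\asymp$
depend only on $r$, $C$ and $A$.

\subsection*{Main theorem}

In the \emph{Banach protocol} the seminorms must also be consistent:
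\begin{equation}\label{eq:consistent}
  \|(t_1,\dots,t_n,0)\|_{n+1}=\|(t_1,\dots,t_n)\|_n .
\end{equation}
To see where this comes from, let $\FF$ be $\HH$ with a new norm such that
$|D|/C\le\|D\|_\FF\le|D|$. The Banach kernel of $\FF$ (\cite{vovk}, \S6),
evaluated at $x_1,\dots,x_n$, is
\[
  \|t\|_n=\sup\Bigl\{\sum_{i=1}^n t_iD(x_i):\|D\|_\FF\le1\Bigr\}.
\]
It satisfies \eqref{eq:equiv} and \eqref{eq:consistent}, and the moves in our
lower bound have this form. Since $A$ is arbitrary, it does not matter whether
the benchmark is a ball of $\HH$ or of $\FF$. Vovk's algorithm is one strategy in
this protocol.

\begin{theorem}\label{thm:banach}
Let $r\ge0$, $C\ge1$, and
\[
  d:=\frac1\pi\arcsin\frac1C,\qquad h:=r+d .
\]
In the Banach protocol, $R_N\asymp N^{-h}$ if $h<1/2$, and
\[
  N^{-2h/(2h+1)}\lesssim R_N\lesssim N^{-2h/(2h+1)}\ln N
  \qquad\text{if }h\ge1/2 .
\]
\end{theorem}

The upper bound is proved in \S\ref{sec:upper} and the lower bound in
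\S\ref{sec:lower}. The former uses a deterministic strategy. The latter also
holds for the expected regret of randomized strategies, with all of Reality's
moves fixed in advance. Neither depends on the horizon being fixed:

\begin{corollary}\label{cor:anytime}
Let the Banach protocol run indefinitely.
\begin{enumerate}
\item[(a)] One strategy, independent of $N$, $r$, $C$ and $A$, attains the upper
bound of Theorem~\ref{thm:banach} for all values of these parameters.
\item[(b)] For all $r,C,A$ and every deterministic strategy there are a single
space and an infinite play whose regret term satisfies the lower bound of
Theorem~\ref{thm:banach} for infinitely many $N$.
\end{enumerate}
\end{corollary}

\subsection*{Sobolev spaces}

Let $s>m/2$. Approximation by piecewise polynomials on $k^m$ equal cubes is a
linear operator of rank $O(k^m)$ whose uniform error on the unit ball of
$W^{s,2}([0,1]^m)$ is $O(k^{m/2-s})$; see \cite{birman}. After its norm is
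multiplied by a constant, this space is therefore $r$-regular with $r=s/m-1/2$.
For this $r$,
\[
  mh=s-\frac m\pi\arccos\frac1C ,
\]
and Theorem~\ref{thm:banach} gives the rate of the H\"older class of order $mh$
on $[0,1]^m$. Here are some of the rates, with logarithms omitted.
\[
\begin{array}{l|ccc}
 & C=1 & C=\sqrt2 & C=2\\\hline
 r=0\ \text{(bounded kernels)} & N^{-1/2} & N^{-1/4} & N^{-1/6}\\
 r=1/2\ \text{(as for $W^{1,2}([0,1])$)} & N^{-2/3} & N^{-3/5} & N^{-4/7}
\end{array}
\]
The loss of derivatives refers to the worst case over all spaces with the given
widths. A Predictor who is told which space $\HH$ is can ignore the announced
seminorms and obtain the first column.

\subsection*{Approximate Gram matrices}

In the \emph{Gram protocol} with accuracy $\epsilon\in[0,1]$ we drop
\eqref{eq:consistent} and require instead that $\|t\|_n^2=t^{\top}\tilde K_nt$,
where
\[
  K_n\preceq\tilde K_n\preceq(1+\epsilon)K_n,\qquad
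  K_n:=(\langle\kk_{x_i},\kk_{x_j}\rangle)_{i,j\le n},
\]
and $\preceq$ is the positive semidefinite order. This is \eqref{eq:equiv} with
$C=\sqrt{1+\epsilon}$.

\begin{theorem}\label{thm:gram}
In the Gram protocol, $Q_N\lesssim R_N\lesssim Q_N\ln N$, where
\[
  Q_N:=N^{-\frac{2r+1}{2r+2}}+
  \begin{cases}
    \epsilon N^{-r}&\text{if }r\le1/2,\\
    \epsilon^{\frac2{2r+1}}N^{-\frac{2r}{2r+1}}&\text{if }r\ge1/2,
  \end{cases}
\]
and the implied constants do not depend on $\epsilon$.
\end{theorem}

For example, when $r\ge1/2$ the rate for exact Gram matrices survives, up to
logarithms, if and only if $\epsilon$ is at most of order $N^{-1/(4r+4)}$. When
$r=0$ and $\epsilon>0$ is fixed, the regret term does not even tend to zero.

The case $C=1$ of Theorem~\ref{thm:banach} is the case $\epsilon=0$ of
Theorem~\ref{thm:gram}. In proving Theorem~\ref{thm:banach} we therefore assume
$C>1$, so that $0<d<1/2$.

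\section{Implications for a stochastic Reality}

Suppose now that the examples are drawn independently from a distribution $P$ on
$\mathbf{X}\times[-1,1]$, and put $\risk_P(D):=\int(y-D(x))^2\,dP$. Then $C$
disappears from the exponent. We use the averaging method of \cite{ccg} and
assume that the functions involved are measurable.

\begin{corollary}
Let $\HH$ and $\FF$ be as in \S\ref{sec:main}. From $N-1$ independent examples one
can construct a rule $\overline H$, whose value at $x$ depends only on the labels
and on the Banach kernel of $\FF$ at $x_1,\dots,x_{N-1},x$, such that
\[
  \mathbb{E}\risk_P(\overline H)-\inf_{|D|\le A}\risk_P(D)
  \lesssim N^{-\frac{2r+1}{2r+2}}\ln N .
\]
\end{corollary}

\begin{proof}
Given the Banach kernel at $N$ objects, let $K'$ be the positive semidefinite
matrix of least Frobenius norm such that
$C^{-2}\|t\|_N\le(t^\top K't)^{1/2}\le C^{-1}\|t\|_N$ for all $t$. The constraints
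are satisfied by $C^{-2}K_N$, and they imply $C^{-4}K_N\preceq K'\preceq K_N$.
Let $\HH'$ be the RKHS on these objects with Gram matrix $K'$. Some linear
contraction $\HH\to\HH'$ takes each $\kk_{x_i}$ to its counterpart, so $\HH'$ is
$r$-regular. The restriction of $D$ has norm at most $C^2|D|$ in $\HH'$.

Apply Theorem~\ref{thm:gram} to $\HH'$ with $\epsilon=0$ and radius $C^2A$. We get
predictions $\mu_n$, depending on all $N$ objects and on $y_1,\dots,y_{n-1}$,
whose regret term has the required order. Let $H_n(x)$ be the value of $\mu_n$
when $x$ is inserted in position $n$ of the sample. Inserting an independent test
example there produces $N$ independent examples, so
$\mathbb{E}\risk_P(H_n)=\mathbb{E}(y_n-\mu_n)^2$. By convexity,
$\overline H:=\frac1N\sum_nH_n$ has the stated property.
\end{proof}

The proof also shows that there is no loss for arbitrary sequences if the kernel
at all $N$ objects is announced at the start. The loss in
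Theorem~\ref{thm:banach} comes entirely from the gradual disclosure of the norm.

\section{Some geometry of Hilbert spaces}

In this section $0<d<1/2$, $C=1/\sin\pi d$, and
$\rho:=\cos\pi d=\sqrt{1-C^{-2}}$. Integrals are over $z=e^{\ii\theta}$,
$\theta\in(-\pi,\pi]$, with respect to $d\theta/2\pi$.

\subsection*{Fractional summation}

The identity
$|\sum_iu_i|^2=2\sum_i\langle u_1+\dots+u_{i-1},u_i\rangle+\sum_i|u_i|^2$
underlies the usual kernel algorithms. We need a substitute that survives a
relative error of $\rho$ in the first argument of the inner product. It is
obtained by replacing the partial sums by two summations of fractional order $d$,
with the error occurring between them. Reducing the order of integration to
tolerate errors of phase is an old idea in control theory \cite{bode}. The lemma
is also related to the power estimates for bases in \cite{ms,gurarii}, and to
Pisier's use of such estimates for martingales \cite{pisier}.

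Write $a(z):=(1-z)^{-d}=\sum_{j\ge0}a_jz^j$. The $a_j$ are positive, decreasing
and square summable. For $j\ge1$,
\[
  a_j=\frac dj\prod_{i=1}^{j-1}\Bigl(1+\frac di\Bigr)
  \ge\frac dj\prod_{i=1}^{j-1}\Bigl(1+\frac1i\Bigr)^d=dj^{d-1}.
\]
Fix $M\ge1$ and put $b_i:=\sum_{j\ge0}a_{M-1+j}a_{i-1+j}$, so that
$b_1\ge\dots\ge b_M$. Since $\rho\ge1-2d$,
\begin{equation}\label{eq:b}
  \rho b_M\ge(1-2d)\sum_{j\ge M}d^2j^{2d-2}\ge d^2M^{2d-1}.
\end{equation}

\begin{lemma}\label{lem:fractional}
Let $u_1,\dots,u_\ell$, $\ell\le M$, be vectors in a real Hilbert space, and put
\begin{equation}\label{eq:p}
  p_k:=\sum_{i=1}^ka_{k-i}u_i/b_i .
\end{equation}
If $|\phi_k-p_k|\le\rho|p_k|$ for $1\le k<\ell$, then
\[
  \Bigl|\sum_{i=1}^\ell u_i\Bigr|^2\le
  \sum_{i=1}^\ell\frac{2b_M}{\rho b_i}\sum_{k=1}^{i-1}
     a_{i-k-1}\langle\phi_k,u_i\rangle
  +\frac4{d^2}M^{1-2d}\sum_{i=1}^\ell|u_i|^2 .
\]
\end{lemma}

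\begin{proof}
Put $v_i:=u_i/b_i$ for $1\le i\le\ell$ and $v_i:=0$ for all other integers $i$.
For every $k\in\mathbb{Z}$ let $p_k:=\sum_{i\le k}a_{k-i}v_i$ and
$q_k:=\sum_{i>k}a_{i-k-1}v_i$. In the complexified space let
$v(z):=\sum_iv_iz^i$. The sequences $(p_k)$ and $(q_k)$ are the Fourier
coefficients of $av$ and $\bar z\bar av$. By Parseval's identity,
\[
  S:=\sum_k|p_k|^2=\sum_k|q_k|^2=\int|a|^2|v|^2,\qquad
  \sum_k\langle p_k,q_k\rangle=\int\Real(za^2)|v|^2 .
\]
For $0<\theta\le\pi$ we have $1-z=2\sin(\theta/2)e^{\ii(\theta-\pi)/2}$. Hence
\[
  \rho|a|^2-\Real(za^2)
  =\frac{\cos\pi d-\cos(\pi d+(1-d)\theta)}{(2\sin(\theta/2))^{2d}}
  \le(2\sin(\theta/2))^{1-2d}\le2,
\]
and by symmetry the bound $2$ also holds for $\theta<0$. With
$V:=\sum_i|v_i|^2$ this gives
\begin{equation}\label{eq:below}
  \sum_k\langle p_k,q_k\rangle\ge\rho S-2V .
\end{equation}
Only the terms with $1\le k<\ell$ can be non-zero, and for them
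\[
  \langle p_k,q_k\rangle\le\langle\phi_k,q_k\rangle
  +\frac\rho2\bigl(|p_k|^2+|q_k|^2\bigr).
\]
Put $L:=\sum_{k=1}^{\ell-1}\langle\phi_k,q_k\rangle$ and
$T:=\sum_{k\le0}|q_k|^2$. The left-hand side of \eqref{eq:below} is at most
$L+\rho S-\rho T/2$, and so $\rho T\le2L+4V$.

Finally, $\sum_{j\ge0}a_{M-1+j}q_{-j}=\sum_ib_iv_i=\sum_iu_i$. By the
Cauchy--Schwarz inequality,
\[
  \Bigl|\sum_iu_i\Bigr|^2\le b_MT
  \le\frac{2b_M}\rho L+\frac4{\rho b_M}\sum_i|u_i|^2 .
\]
Expand $L$ and use \eqref{eq:b}.
\end{proof}

\subsection*{An extremal sequence}

The next lemma provides vectors that all lean in one direction, although
truncating a linear combination and changing the sign of its last term cannot
increase its length by much. They form a stationary sequence with the same
long-range dependence as the increments of fractional Brownian motion of index
$1-d$. The use of power weights goes back to Babenko \cite{babenko}, and the
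argument with an analytic function to Helson and Szeg\H{o} \cite{hs}. The
additional point here is that the change of sign leaves the constant $C$ intact.

\begin{lemma}\label{lem:extremal}
For each $M\ge1$ there are unit vectors $g_1,\dots,g_M,\psi$ in a real Hilbert
space and a number $\gamma\ge(\pi C)^{-1/2}M^{-d}$ such that
$\langle\psi,g_j\rangle\in[\gamma/2,\gamma]$ for all $j$ and
\begin{equation}\label{eq:flip}
  \Bigl|\sum_{j<k}t_jg_j\pm t_kg_k\Bigr|^2\le
  C^2\Bigl|\sum_{j=1}^Mt_jg_j\Bigr|^2+4t_k^2
\end{equation}
for all $t\in\R^M$, all $k\le M$, and both signs.
\end{lemma}

\begin{proof}
The function $F(z):=((1+z)/(1-z))^{1-2d}$ belongs to the Hardy space $H^1$, and
$F(0)=1$. On the circle $F=\omega(1+\ii\tau)$, where
\[
  \omega(\theta):=C^{-1}|\cot(\theta/2)|^{1-2d},\qquad
  \tau(\theta):=\sqrt{C^2-1}\,\operatorname{sign}\theta .
\]
In particular, $\int\omega=1$. Take $g_j:=z^j$ in $L^2(\omega)$, with inner
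product $\Real\int f\bar g\,\omega$ and norm $\|\cdot\|_\omega$.

Put $p:=\sum_{j<k}t_jz^{j-k}$ and $q:=\sum_{j\ge k}t_jz^{j-k}$. By analyticity,
\[
  \int q\bar pF=0,\qquad\int p\bar F=0,\qquad\int qF=t_k .
\]
The function $X:=\ii\tau p+(1+\ii\tau)q$ satisfies the pointwise identities
\[
  |X|^2\omega=(C^2|p+q|^2-|p|^2)\,\omega-2\Real(q\bar pF),\qquad
  X\omega=qF+p\omega-p\bar F .
\]
Integrating them gives
$\|X\|_\omega^2=C^2\|p+q\|_\omega^2-\|p\|_\omega^2$ and
$|\int p\omega|\le|t_k|+\|X\|_\omega$. Therefore
\[
  \|p\pm t_k\|_\omega^2\le\|p\|_\omega^2+2|t_k|\,\|X\|_\omega+3t_k^2
  \le C^2\|p+q\|_\omega^2+4t_k^2 .
\]
This is \eqref{eq:flip}, because multiplication by $z^k$ is an isometry.

Let $I$ be the arc $|\theta|\le1/M$, and put $\gamma:=(\int_I\omega)^{1/2}$ and
$\psi:=\mathbf{1}_I/\gamma$. On $I$ we have $|\cot(\theta/2)|\ge M$, so
$\gamma^2\ge M^{-2d}/(\pi C)$. Also $\cos j\theta\in[1/2,1]$ on $I$, so
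$\langle\psi,g_j\rangle\in[\gamma/2,\gamma]$.
\end{proof}

\subsection*{Almost independent objects}

The following determinant estimate is standard in greedy approximation
(cf.\ \cite{dpw}).

\begin{lemma}\label{lem:greedy}
If $\HH$ is $r$-regular and $z_1,\dots,z_M\in\mathbf{X}$, then some $\kk_{z_i}$ is
within distance $(2e)^{r+1/2}M^{-r}$ of the span of
$\kk_{z_1},\dots,\kk_{z_{i-1}}$.
\end{lemma}

\begin{proof}
Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of the Gram matrix. The sum
$\sum_{i>j}\lambda_i$ is the least total squared distance from the $\kk_{z_i}$ to
a subspace of dimension at most $j$, so it is at most $M(j+1)^{-2r}$. Taking
$j=\lfloor i/2\rfloor$ gives $\lambda_i\le M(2/i)^{2r+1}$. As $M!\ge(M/e)^M$, the
Gram determinant is at most $((2e)^{2r+1}M^{-2r})^M$. This determinant is the
product of the squares of the $M$ distances in question.
\end{proof}

\section{Proof of the upper bounds}\label{sec:upper}

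We treat the two protocols together. Put $\Gamma(M):=M^{1/2-d}$ in the Banach
protocol and $\Gamma(M):=1+\epsilon\sqrt M$ in the Gram protocol, and let
\[
  \beta(M):=\sqrt N\,M^{-r}\,\Gamma(M),\qquad
  \Psi_N:=\max_{M\in\{1,\dots,N\}}\min(M,\beta(M)).
\]
In the Banach protocol $\beta(M)=\sqrt NM^{1/2-h}$. So $\Psi_N=N^{1-h}$ for
$h\le1/2$, and $\Psi_N\asymp N^{1/(2h+1)}$ for $h\ge1/2$. In the Gram protocol,
treating the two addends of $\Gamma$ separately gives $\Psi_N\asymp NQ_N$. Both
theorems will therefore follow from
\begin{equation}\label{eq:goal}
  \Psi_N\lesssim NR_N\lesssim\Psi_N\ln N ,
\end{equation}
once the logarithm is removed for $h<1/2$ in the Banach protocol.

Let $\HH_n$ be the span of $\kk_{x_1},\dots,\kk_{x_n}$. By \eqref{eq:equiv},
$\|\cdot\|_n$ can be regarded as a norm on $\HH_n$, and Predictor knows all linear
relations among the $\kk_{x_i}$. He can thus do linear algebra in $\HH_n$,
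representing vectors by their coefficients, although he does not know the inner
product.

\subsection*{An algorithm for features of bounded dimension}

We first prove a pathwise form of a martingale inequality; the connection between
such inequalities and regret bounds is studied in \cite{rs17}.

\begin{proposition}\label{prop:bet}
Fix $M\ge1$ and $\delta>0$. Suppose that on round $n$, after seeing
$\|\cdot\|_n$, Predictor receives $\Phi_n\in\HH_n$, outputs $w_n\in\R$, and then
receives $\xi_n\in[-2,2]$. If $|\Phi_n|\le\delta$ for all $n$ and the $\Phi_n$
span a space of dimension at most $M$, he can guarantee
\begin{equation}\label{eq:bet}
  \Bigl|\sum_{n=1}^N\xi_n\Phi_n\Bigr|^2\le\sum_{n=1}^N\xi_nw_n+B^2,
  \qquad B:=c_0\delta\sqrt N\,\Gamma(M).
\end{equation}
Here $c_0:=4C^2/d$ in the Banach protocol and $c_0:=7$ in the Gram protocol.
\end{proposition}

\begin{proof}
Start a new \emph{phase} whenever $\Phi_n$ is outside the span of its
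predecessors. (Before the first phase $\Phi_n=0$, and we output $0$.) There are
$\ell\le M$ phases. Let $V_i$ be the span of the features in phases $1,\dots,i$;
it is known on the first round of phase $i$. Let $u_i$ be the sum of
$\xi_n\Phi_n$ over phase $i$. We claim that on that first round Predictor can
choose a linear functional $\chi_i$ on $V_i$ in such a way that
\begin{equation}\label{eq:phases}
  \Bigl|\sum_{i=1}^\ell u_i\Bigr|^2\le\sum_{i=1}^\ell\chi_i(u_i)
  +G\sum_{i=1}^\ell|u_i|^2 ,
\end{equation}
where $G:=4d^{-2}M^{1-2d}$ in the Banach protocol and $G:=e(1+\epsilon^2M)$ in the
Gram protocol.

\emph{Banach protocol.} By \eqref{eq:consistent}, the announced norms are
restrictions of one norm $\|\cdot\|$. When phase $k$ ends, Predictor forms
$p_k\in V_k$ by \eqref{eq:p}. He chooses a linear functional $f_k$ on $V_k$ with
$f_k(p_k)=\|p_k\|$ and $|f_k(u)|\le\|u\|$ for all $u$. As $V_{k+1},V_{k+2},\ldots$
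are revealed, he extends $f_k$ to each of them by the Hahn--Banach theorem,
preserving this inequality. He uses
\[
  \chi_i:=\frac{2b_M}{\rho b_i}\sum_{k=1}^{i-1}a_{i-k-1}C^{-2}\|p_k\|f_k .
\]
For the analysis, let $\phi_k\in V_\ell$ represent $C^{-2}\|p_k\|f_k$ in the inner
product of $\HH$. Then $|\phi_k|\le\|p_k\|/C$ and
$\langle\phi_k,p_k\rangle=\|p_k\|^2/C^2$, whence
\[
  |\phi_k-p_k|^2\le|p_k|^2-\|p_k\|^2/C^2\le\rho^2|p_k|^2 .
\]
Lemma~\ref{lem:fractional} now gives \eqref{eq:phases}.

\emph{Gram protocol.} Let $\langle\cdot,\cdot\rangle_i$ be the inner product on
$V_i$ announced on the first round of phase $i$. It satisfies
$|\langle u,v\rangle_i-\langle u,v\rangle|\le\epsilon|u||v|$. For
$S_i:=u_1+\dots+u_i$ we obtain
\begin{align*}
  |S_i|^2&\le|S_{i-1}|^2+2\langle S_{i-1},u_i\rangle_i
     +2\epsilon|S_{i-1}||u_i|+|u_i|^2\\
  &\le(1+1/M)|S_{i-1}|^2+2\langle S_{i-1},u_i\rangle_i+(1+\epsilon^2M)|u_i|^2 .
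\end{align*}
Multiply by $(1+1/M)^{M-i}\in[1,e]$ and sum over $i$. This gives
\eqref{eq:phases} with $\chi_i:=2(1+1/M)^{M-i}\langle S_{i-1},\cdot\rangle_i$.

\emph{Within a phase.} In either protocol Predictor can choose, at the start of
phase $i$, a Hilbert norm $|\cdot|_i$ on $V_i$ with $|u|\le|u|_i\le C^2|u|$. In
the Gram protocol he takes the announced norm. In the Banach protocol he takes
any Hilbert norm between $\|\cdot\|$ and $C\|\cdot\|$; one exists, namely
$C|\cdot|$. For a round $n$ of phase $i$, let $U_n$ be the sum of
$\xi_{n'}\Phi_{n'}$ over the earlier rounds $n'$ of this phase. Then
\[
  |u_i|^2\le|u_i|_i^2\le\sum_{n\text{ in phase }i}
  \bigl(2\xi_n\langle U_n,\Phi_n\rangle_i+4C^4\delta^2\bigr).
\]
Predictor outputs $w_n:=\chi_i(\Phi_n)+2G\langle U_n,\Phi_n\rangle_i$. Since
$4C^4\delta^2NG\le B^2$, \eqref{eq:bet} follows from \eqref{eq:phases}.
\end{proof}

\subsection*{The features}

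Fix $M\in\{1,\dots,N\}$. Put $M_j:=2^jM$ and
$\delta_j:=C(2e)^{r+1/2}M_j^{-r}$, and let $J$ be the least positive integer with
$M_J\ge N$.

For each $j=0,\dots,J-1$ Predictor keeps a dictionary of objects, initially empty,
as in \cite{engel}. On round $n$ he appends $x_n$ to dictionary $j$ if the
$\|\cdot\|_n$-distance from $\kk_{x_n}$ to the span of the $\kk_z$, with $z$ in the
dictionary, exceeds $\delta_j$. He then lets $\Pi_n^j$ be a point of the updated
span nearest to $\kk_{x_n}$ in $\|\cdot\|_n$. By \eqref{eq:equiv},
$|\kk_{x_n}-\Pi_n^j|\le\delta_j$, and each appended vector is at distance more than
$\delta_j/C$ in $\HH$ from the span of its predecessors. By
Lemma~\ref{lem:greedy}, dictionary $j$ always has fewer than $M_j$ elements.

Set $\Pi_n^J:=\kk_{x_n}$ and $\Phi_n^j:=\Pi_n^j-\Pi_n^{j-1}$, so that
\begin{equation}\label{eq:chain}
  \kk_{x_n}=\Pi_n^0+\sum_{j=1}^J\Phi_n^j .
\end{equation}
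For each $j$, the features $\Phi_n^j$ have norm at most $2\delta_{j-1}$ and span a
space of dimension at most $2M_j$. Proposition~\ref{prop:bet} applies to them with
a constant $B=B_j\lesssim\beta(M_j)$.

\subsection*{Proof proper}

We follow the scheme of Gaillard and Gerchinovitz \cite{gg}: experts guess the
coarse part of the benchmark rule, and each expert handles the finer parts by a
first-order method.

Let $\kappa:=N^{-r-2}$, and let $z_1,z_2,\ldots$ be the elements of dictionary $0$
in the order of their arrival. There is one expert for each
$\alpha\in(\kappa\mathbb{Z}\cap[-A-1,A+1])^{M-1}$. On round $n$ it writes
$\Pi_n^0=\sum_it_i\kk_{z_i}$ and puts $\bar\mu_n:=\sum_it_i\alpha_i$. For each
$j=1,\dots,J$ it runs its own copy of the strategy of
Proposition~\ref{prop:bet} on the features $\Phi_n^j$, obtaining $w_n^j$. It puts
\[
  \nu_n:=\sum_{j=1}^J\frac{w_n^j}{2B_j}
\]
and predicts the point $\mu_n^\alpha$ of $[-1,1]$ nearest to $\bar\mu_n+\nu_n$.
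It then feeds $\xi_n:=y_n-\mu_n^\alpha$ to all its copies.

Predictor merges the experts by exponential weights. The square loss on $[-1,1]$
is $\frac18$-exp-concave, so his total loss exceeds that of any expert by at most
$8$ times the logarithm of their number (\cite{cbl}, \S3.3). This excess is
$\lesssim M\ln N$.

Let $|D|\le A$. We round $D$ by the nearest plane method \cite{babai}. Let
$o_1,o_2,\ldots$ be the Gram--Schmidt orthonormalization of
$\kk_{z_1},\kk_{z_2},\ldots$ in $\HH$. Then $o_i$ vanishes at
$z_1,\dots,z_{i-1}$, and $o_i(z_i)>\delta_0/C\ge N^{-r}$. We can therefore choose
numbers $c_1,c_2,\ldots\in[-N^{-2},N^{-2}]$ successively so that
$D':=D+\sum_ic_io_i$ has $D'(z_i)\in\kappa\mathbb{Z}$ for all $i$. As
$|D'-D|\le1/N$, we have $|D'|\le A+1$, and the total losses of $D$ and $D'$ differ
by at most $2A+3$.

Consider an expert with $\alpha_i=D'(z_i)$ for all $z_i$. For this expert
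$\bar\mu_n=\langle D',\Pi_n^0\rangle$. Because $y_n\in[-1,1]$, the definition of
$\mu_n^\alpha$ gives $\xi_n(\bar\mu_n+\nu_n-\mu_n^\alpha)\le0$. Hence, by
\eqref{eq:chain},
\[
  (y_n-\mu_n^\alpha)^2-(y_n-D'(x_n))^2\le2\xi_n(D'(x_n)-\mu_n^\alpha)
  \le2\sum_{j=1}^J\langle D',\xi_n\Phi_n^j\rangle-2\xi_n\nu_n .
\]
By \eqref{eq:bet}, the vector $S^j:=\sum_n\xi_n\Phi_n^j$ satisfies
\[
  2\langle D',S^j\rangle\le B_j|D'|^2+\frac{|S^j|^2}{B_j}
  \le B_j(|D'|^2+1)+\frac1{B_j}\sum_n\xi_nw_n^j .
\]
When we sum over $n$, the terms containing $w_n^j$ cancel. So the expert's total
loss exceeds that of $D'$ by at most $(|D'|^2+1)\sum_jB_j$. Altogether,
\begin{equation}\label{eq:upper}
  NR_N\lesssim M\ln N+\sum_{j=1}^J\beta(M_j).
\end{equation}
The implied constant is bounded when $r,C,A$ range over bounded sets. In
particular, it can be chosen independently of $\epsilon$.

In the Banach protocol with $h<1/2$, take $M:=1$. The sum in \eqref{eq:upper} is
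geometric, and we get $NR_N\lesssim N^{1-h}$. In general, if $\Psi_N\ge N/4$, the
upper bound in \eqref{eq:goal} is attained by always predicting $0$. Otherwise
take $M:=\lceil\Psi_N\rceil$. By the definition of $\Psi_N$ we have
$\beta(M')\le\Psi_N$ for all integers $M'\in(\Psi_N,N]$, and
$\beta(M_J)\le2\beta(N)$. Since $J\lesssim\ln N$, this proves the upper bound in
\eqref{eq:goal}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:anytime}(a)]
For a given $N$, merge by exponential weights the strategies above for all
$M\le N$ and all $r\ge0$, $C>1$, $A>0$ in $N^{-1}\mathbb{Z}\cap[0,N]$. A strategy
whose instructions cannot be carried out predicts $0$. The merging adds
$O(\ln N)$ to the total loss. Rounding the true $r$ down and the true $C$ and $A$
up changes $h$ by $O(N^{-1/2})$, and so changes \eqref{eq:upper} by a bounded
factor. The proof of \eqref{eq:upper} also bounds the total regret on every
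initial segment of the play. Now restart on epochs of lengths $2,4,8,\ldots$; the
bounds for the epochs grow geometrically.
\end{proof}

\section{Proof of the lower bounds}\label{sec:lower}

\subsection*{Kernels that conceal a sign}

Fix $M\le N$ and let $\mathbf{X}:=\{0,1,\dots,M\}$. Reality will present the
objects $1,\dots,M$ in this order, with repetitions. For each
$\sigma\in\{-1,1\}^M$ we construct vectors $\kk_0=0,\kk_1,\dots,\kk_M$ and legal
announcements with the following properties.
\begin{enumerate}
\item[(i)] $|\kk_i|=M^{-r}$ for $i\ge1$.
\item[(ii)] While the current object is $i$, the announced seminorm depends on
$\sigma$ only through $\sigma_1,\dots,\sigma_{i-1}$.
\item[(iii)] Some $D_0$ with $|D_0|\le1$ has
$\sigma_iD_0(i)\in[\zeta_0/2,\zeta_0]$ for all $i\ge1$, where
$\zeta_0\gtrsim M^{-r-1/2}\Gamma(M)$ does not depend on $\sigma$.
\end{enumerate}
The RKHS $\HH$ is the span of the $\kk_i$, with $D(i):=\langle D,\kk_i\rangle$. It
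is $r$-regular by (i): use $E=\{0\}$ for dimensions below $M$ and $E=\HH$
otherwise. In (iii) it suffices to find $D_0$ in a larger Hilbert space and
project it onto $\HH$. We write $\mathbf{e}_i$ for the standard basis of $\R^M$.

\emph{Banach protocol.} With the notation of Lemma~\ref{lem:extremal}, put
\[
  \lambda:=\frac4{C^2-1},\qquad\eta:=\frac{M^{-r}}{\sqrt{\lambda+1}},\qquad
  \kk_i:=\eta\bigl(\sqrt\lambda\,\mathbf{e}_i,\sigma_ig_i\bigr).
\]
For $u=\sum_{j=1}^Mt_j\kk_j$ define
\[
  \|u\|^2:=\eta^2\Bigl(\lambda\sum_jt_j^2+
  \max_{k\le M,\,\pm}\Bigl|\sum_{j<k}\sigma_jt_jg_j\pm t_kg_k\Bigr|^2\Bigr).
\]
This is a norm, being a maximum of Hilbert norms. The terms with $k=M$ show that
$\|u\|\ge|u|$. By \eqref{eq:flip} and $\lambda+4=C^2\lambda$, we have
$\|u\|\le C|u|$. Reality announces the restrictions of this norm. They form the
Banach kernel of the space $\FF$ obtained by giving $\HH$ the norm dual to
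$\|\cdot\|$.

If $t_j=0$ for $j>i$, every term of the maximum with $k>i$ equals one of the two
terms with $k=i$. The maximum can then be restricted to $k\le i$, which proves
(ii). For (iii) take $D_0:=(0,\psi)$ and
$\zeta_0:=\eta\gamma\gtrsim M^{-r-d}$.

\emph{Gram protocol.} If $\epsilon\sqrt M\le1$, take $\kk_i:=M^{-r}\mathbf{e}_i$,
announce the exact Gram matrices, and use
$D_0:=M^{-1/2}\sum_i\sigma_i\mathbf{e}_i$. Otherwise define $\lambda$ by
$1+\lambda^{-1/2}=\sqrt C=(1+\epsilon)^{1/4}$, so that
$\lambda^{-1/2}\ge\epsilon/6$. Put $\eta:=M^{-r}/\sqrt{\lambda+1}$ and
$\kk_i:=\eta(\sqrt\lambda\,\mathbf{e}_i,\sigma_i)\in\R^{M+1}$. While the current
object is $i$, Reality announces, for $u=\sum_{j\le i}t_j\kk_j$,
\[
  \|u\|:=\sqrt C\,|u|',\qquad
  |u|':=\eta\Bigl(\lambda\sum_{j\le i}t_j^2+
  \Bigl(\sum_{j<i}\sigma_jt_j\Bigr)^2\Bigr)^{1/2}.
\]
The numbers $|u|$ and $|u|'$ differ by at most
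$\eta|t_i|\le\lambda^{-1/2}\min(|u|,|u|')$. Each is thus at most $\sqrt C$ times
the other, which gives \eqref{eq:equiv}. Property (ii) is clear, and (iii) holds
with $D_0:=(0,1)$ and $\zeta_0:=\eta\ge\epsilon M^{-r}/7$.

\subsection*{Proof proper}

Let $L:=\lfloor N/M\rfloor$. Reality presents each of the objects $1,\dots,M$ for
$L$ consecutive rounds, with independent uniform labels in $\{-1,1\}$ drawn before
the game. On the remaining rounds she presents object $0$ with label $0$, where
every $D\in\HH$ has zero loss. Let $T_i$ be the sum of the labels of object $i$.
She uses the space constructed above with $\sigma_i:=1$ if $T_i\ge0$ and
$\sigma_i:=-1$ otherwise.

By (ii), each of the first $ML$ labels is independent of everything Predictor has
seen when he predicts it. His expected total loss is therefore at least $ML$. Put
$\zeta:=\min(A\zeta_0,L^{-1/2}/4)$ and $D:=(\zeta/\zeta_0)D_0$. Then $|D|\le A$,
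and by (iii) the total loss of $D$ is at most
\[
  ML-\zeta\sum_{i=1}^M|T_i|+ML\zeta^2 .
\]
H\"older's inequality gives
$\mathbb{E}|T_i|\ge(\mathbb{E}T_i^2)^{3/2}(\mathbb{E}T_i^4)^{-1/2}\ge\sqrt{L/3}$.
Since $L\ge N/(2M)$,
\[
  NR_N\ge M\zeta\sqrt L\Bigl(\frac1{\sqrt3}-\frac14\Bigr)
  \gtrsim\min\bigl(\zeta_0\sqrt{MN},M\bigr)\gtrsim\min(\beta(M),M).
\]
Maximizing over $M$ proves the lower bound in \eqref{eq:goal}, and with it
Theorems \ref{thm:banach} and~\ref{thm:gram}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:anytime}(b)]
Play the construction on successive stages of lengths $N_1,N_2,\ldots$, with
disjoint sets of objects and with all $\kk_x$ multiplied by $2^{-r}$. Let
$M^{(j)}\ge\Psi_{N_j}$ be the maximizing value of $M$ on stage $j$. Use Euclidean
direct sums for both norms, which preserves \eqref{eq:equiv} and
\eqref{eq:consistent}. If the $N_j$ grow fast enough, then
$M^{(1)}+\dots+M^{(j)}\le2M^{(j)}$. The sum is then $r$-regular: take for $E$ the
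span of as many initial stages as the dimension allows.

Given the earlier stages, choose the labels on stage $j$ so that the total regret
on that stage is $\gtrsim\Psi_{N_j}$ against a rule vanishing on all other stages.
This rule loses at most $N_1+\dots+N_{j-1}$ on the earlier stages, which is
$o(\Psi_{N_j})$ for sufficiently fast growth.
\end{proof}

\paragraph{Remark.}
The lower bound of Theorem~\ref{thm:banach} persists if Predictor may also
evaluate the Banach kernel at finitely many points of his choice. Place the
objects $1,\dots,M$ at independent uniform points of $[0,1]$ and put $\kk_x:=0$
elsewhere; almost surely no query involves a future object. We do not know whether
the logarithms in Theorems \ref{thm:banach} and~\ref{thm:gram} can be removed, and
we make no claim that our strategies are computationally efficient.

\end{document}
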